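# PRIORITY-AWARE EXPLAINABLE CLUSTERING WITH DEFAULT LABELS: TIGHT BOUNDS FOR FEW RULES PER CLUSTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Priority-aware explainable clustering asks for a threshold tree that is more faithful to clusters of higher priority. We show that a constant competitive ratio for the top cluster can force a tree to scatter that cluster over $\Omega(k)$ leaves. We therefore allow internal nodes to carry *default labels*. A point takes the last label on its path, so each labeled node is a rule with exceptions.

We determine, up to constant factors, the best rank-dependent ratios of randomized trees of this kind with few rules per cluster. For $k$-medians under any fixed $\ell_p$ norm with $p<\infty$, exactly one rule per cluster gives ratio $O(\log i)$ at rank $i$, and no constant number of rules per cluster does better. For $k$-means with one rule per cluster, ratios of order $\alpha_1,\dots,\alpha_k$ are achievable on all instances if and only if $\sum_i1/\alpha_i=O(1)$. With $1+\delta$ rules per cluster in expectation, the $k$-means ratio becomes $O(\delta^{-1}\log^2i)$, which is tight for $i^{-1/10}\le\delta\le1$. One algorithm gives all the upper bounds, and its output is also an ordinary threshold tree with $O(k)$ leaves.

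## 1 INTRODUCTION

An explanation of a clustering should tell its reader, in a few conditions on individual features, which points belong to each cluster. Moshkovitz, Dasgupta, Rashtchian, and Frost (2020) formalized this goal with threshold trees. Given reference centers $c_1,\dots,c_k\in\mathbb R^d$, such a tree routes a point $x$ through single-coordinate tests to a center $\mathcal T(x)$. With $k$ leaves, every cluster is described by one rule. For $k$-medians in $\ell_1$, this increases the cost by a factor of $\Theta(\log k)$ in the worst case.

Anonymous (2027) recently introduced priorities into this model. If the centers are listed in decreasing order of importance, their randomized tree satisfies
$$\mathbb E\|x-\mathcal T(x)\|_1\le O_\varepsilon\big(\log i\,(\log\log\log i)^{1+\varepsilon}\big)\,\|x-c_i\|_1$$
and has $O_\varepsilon(k(\log\log k)^{1+\varepsilon})$ leaves. For priority classes $P_1,\dots,P_s$, they obtain ratio $O(\log s\log|P_i|)$ with $sk$ leaves.

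In these trees the important clusters have long descriptions: $c_1$ may label $\Omega(k)$ leaves. This is unavoidable. We show in Proposition D.4 that, if all ratios are finite, ratio $\alpha$ for $c_1$ can require $\lfloor (k-1)/2^{3\alpha+2}\rfloor$ additional leaves labeled $c_1$. The earlier bound was $\Omega(\log k)$. Can priorities be respected while every cluster keeps a single rule, and if so, with what ratios?

We answer this question for *trees with defaults*. Any node may carry a label, and a point receives the last label on its path. We call a labeled node a *rule*. It reads: "points in this box belong to $c$, unless a more specific rule applies." An ordinary tree is the special case in which the rules are the leaves. Conversely, copying labels down to the leaves turns a tree with defaults into an ordinary tree with the same shape and assignments.

**Our results.** Write $\alpha_i$ for the competitive ratio of $c_i$. All our algorithms are randomized and run in expected polynomial time. We begin with $k$-medians.

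**Theorem 1.1.** *Fix $1\le p<\infty$. There is an algorithm that builds a tree with defaults that has exactly one rule per center and $O(k)$ leaves, such that for all $x$ and $i$,*
$$\mathbb E\|x-\mathcal T(x)\|_p\le O(\log(i+1))\,\|x-c_i\|_p .$$
*Conversely, fix an integer $R\ge1$. For all sufficiently large $m$ and all $k\ge m$, there is an instance on which every randomized tree with defaults that gives $c_1,\dots,c_m$ at most $Rm$ rules in expectation has $\frac1m\sum_{i\le m}\alpha_i=\Omega_R(\log m)$.*

Read as a statement about ordinary trees, the upper bound removes the iterated logarithms from both the ratio and the size in Anonymous (2027), and it extends beyond $\ell_1$. For priority classes, the same algorithm gives ratio $O(1+\log i+\log|P_i|)$ on $P_i$ with $O(k)$ leaves, whatever the number of classes.

For $k$-means, the centers compete for a common budget.

**Theorem 1.2.** *Consider $k$-means, and let $\alpha_1,\dots,\alpha_k\ge1$. If $\sum_i1/\alpha_i\le1$, there is an algorithm that builds a tree with defaults that has exactly one rule per center, $O(k)$ leaves, and ratio $O(\alpha_i)$ for every $c_i$. If $\sum_i1/\alpha_i>450$, there is an instance on which no randomized tree with defaults that has one rule per center achieves ratio $\alpha_i$ for every $c_i$.*

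Thus one rule per center allows ratio $O(k)$ for all centers, or $O_\varepsilon(i\log^{1+\varepsilon}(i+1))$ at rank $i$, but not $O(i)$ at rank $i$. A small chance of a second rule reduces the ratio exponentially.

**Theorem 1.3.** *Consider $k$-means, and let $0<\delta\le1$. There is an algorithm that builds a tree with defaults that has $O(k)$ leaves, at most $1+\delta$ rules in expectation for each center, and ratio $O(\delta^{-1}\log^2(i+1))$ for every $c_i$.*

*Conversely, let $m$ be sufficiently large, $k\ge m$, and $\delta\ge m^{-1/10}$. There is an instance on which every randomized tree with defaults that gives $c_1,\dots,c_m$ at most $(1+\delta)m$ rules in expectation has $\frac1m\sum_{i\le m}\alpha_i=\Omega(\delta^{-1}\log^2m)$.*

The lower bounds constrain the number of rules and allow any number of unlabeled nodes. They do not cover trees that spend $\Omega(k)$ rules on $m\ll k$ centers, or lists of boxes that do not come from a tree. We have not optimized the constant in our $O(k)$ bound, so we do not improve on the $2k$ leaves that Anonymous (2027) use for two classes.

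## 2 PRIOR WORK

For trees with $k$ leaves, the optimal ratio for $k$-medians in $\ell_1$ is $\Theta(\log k)$ (Moshkovitz et al., 2020; Gupta et al., 2023; Makarychev and Shan, 2023). For $k$-means, Gamlath et al. (2021) proved a lower bound of $\Omega(k)$ and Gupta et al. (2023) an upper bound of $O(k\log\log k)$. With $(1+\delta)k$ leaves, Makarychev and Shan (2022) obtained ratio $O(\delta^{-1}\log^2k\log\log k)$ and a nearly matching lower bound. Polylogarithmic ratios for other $\ell_p$ norms are due to Makarychev and Shan (2021) and Makarychev, Papanikolaou, and Shan (2025). None of these works considers priorities.

Elkin, Filtser, and Neiman (2015) studied priorities in metric embeddings. They obtained expected distortion $O(\log i)$ for random trees by biasing a random order, and showed that the condition $\sum_i1/\alpha_i=O(1)$ governs embeddings into a single tree. Rules with exceptions are a classical representation in learning theory (Rivest, 1987; Kivinen, Mannila, and Ukkonen, 1992).

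Our algorithm borrows cuts drawn around a pivot, and the copying of centers that lie near a cut, from Makarychev and Shan (2021; 2022). It draws pivots by weight, as in randomized search trees (Seidel and Aragon, 1996). Protecting a center by a direct comparison is the idea behind the last phase of the algorithms of Anonymous (2027). The main new ingredient is the rule for replacing a default, which resembles the pocket algorithm (Gallant, 1990) in spirit. Appendix D credits the instances on which our lower bounds build.

## 3 PRELIMINARIES

Let $C$ be a set of $k$ distinct centers. We write $x(j)$ for the $j$-th coordinate of $x$ and $\|\cdot\|$ for the $\ell_p$ norm. Hidden constants may depend on $p$. Assigning $x$ to $c$ costs $\|x-c\|^z$, where $z=1$ for $k$-medians and $z=p=2$ for $k$-means.

A *cut* $(j,\theta)$ tests whether $x(j)\le\theta$. A *tree with defaults* is a finite binary tree with a cut at every internal node. Some nodes, the *rules*, are labeled with one center each, and every root-to-leaf path contains a rule. The points that reach a node $u$ form a box $B_u$. The deepest rule whose box contains $x$ *fires* for $x$, and its label is $\mathcal T(x)$.

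A random tree has *ratio* $\alpha$ for $c$ if $\mathbb E\|x-\mathcal T(x)\|^z\le\alpha\|x-c\|^z$ whenever $c$ is the closest center to $x$. Our upper bounds hold for all $x$.

## 4 PRIORITY-AWARE EXPLAINABLE CLUSTERING WITH DEFAULT LABELS

The algorithm works in rounds. Each round picks a *leader* among the centers that are still active and cuts the others away from it. At some moment the leader becomes the default, and the difficulty is to choose this moment.

The first natural choice is to promote the leader immediately. Then nothing prevents a distant leader from overriding a good default. The second is to wait for a fixed number of *duels*, that is, cuts that separate the leader from the default. A default may face many leaders in succession, so a union bound requires many duels. But then a poor default stays in force for a long time.

**Our algorithm.** We let the number of duels grow logarithmically with the number $n$ of leaders that the current default has outlasted. We also cap it in terms of the remaining weight, which keeps the tree linear in size.

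The input consists of priorities $\pi_c>0$ with $\sum_c\pi_c\le1$ and a parameter $\delta\in[0,1]$. Define
$$w_c=1+k\pi_c,\qquad M_c=\frac{w(C)}{w_c},\qquad \zeta=\frac1{100},\qquad \eta_c=\frac{\delta}{K\ln(4M_c)} .$$
Here $w(S)=\sum_{c\in S}w_c$, and $K\ge100$ is a constant fixed in Appendix C. Note that $w(C)\le2k$, $M_c\le2/\pi_c$, and $\eta_c\le\zeta$. We call ROUND at the root with $S=C$, $n=0$, and an arbitrary $y$.

> **Procedure** ROUND$(u,S,y,n)$
>
> **Input:** A node $u$, active centers $S$, a default $y$, and a counter $n$.
>
> 1. If $S=\varnothing$, return.
> 2. Draw a leader $\ell\in S$ with probability $w_\ell/w(S)$. Set $J=\lceil7\ln(3+\min\{n,w(S)\})\rceil$.
> 3. If $u$ is the root, label it $\ell$ and set $y=\ell$.
> 4. While $S\cup\{y\}\ne\{\ell\}$:
>    - (a) Let $\Delta_j$ be the width of $S\cup\{y\}$ in coordinate $j$. Draw $j\in[d]$, $\sigma\in\{\pm1\}$, and $s\in(0,\Delta_j)$ with joint density proportional to $s^{p-1}$.
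>    - (b) Draw $\theta$ uniformly from the values between $\ell(j)+\sigma s/2$ and $\ell(j)+\sigma s$ that satisfy $|\theta-c(j)|\ge\zeta s\,w_c/w(S)$ for all $c\in S$.
>    - (c) Split $u$ by $(j,\theta)$ into the *near* child $u'$, on the side of $\ell$, and the *far* child $u''$. Send each $c\in S$ to the child on its side. If $|\theta-c(j)|<\eta_cs$, *copy* $c$ to the other child too. Call the resulting sets $S'$ and $S''$.
>    - (d) Call ROUND$(u'',S'',y,n')$, where $n'=0$ if $y=\ell$ and $n'=n+1$ otherwise.
>    - (e) The cut is a *duel* if $\sigma(y(j)-\ell(j))>2s$. At the $J$-th duel, *promote* the leader: label $u'$ with $\ell$ and set $y=\ell$.
>    - (f) Set $u=u'$ and $S=S'$.

*Figure 1: Building a priority-aware tree with defaults.*

A *round* is a call with $S\neq\varnothing$. Its *trunk* consists of its first node and the successive near children. Step (b) excludes length at most $2\zeta s$, so at least $s/3$ remains. The leader never enters a far child. We write $S_u$ for the active set at $u$, $y_u$ for the last label on the path to $u$ (including $u$), and $\ell_u$ for the leader at a trunk node $u$.

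**Theorem 4.1.** *The tree has $O(k)$ leaves in expectation. Every center has at least one rule, at most $1+\delta$ rules in expectation, and exactly one rule if $\delta=0$. For all $x\in\mathbb R^d$ and $c\in C$,*
$$\mathbb E\|x-\mathcal T(x)\|\le O(\log(4M_c))\,\|x-c\|. \tag{1}$$
*If $p=2$, then also*
$$\mathbb E\|x-\mathcal T(x)\|^2\le O\big(\min\{M_c,\ \delta^{-1}\log^2(4M_c)\}\big)\,\|x-c\|^2. \tag{2}$$

The upper bounds in Theorems 1.1 and 1.3 follow with $\pi_{c_i}=1/(2i^2)$, and the one in Theorem 1.2 with $\pi_{c_i}=1/\alpha_i$. For classes, take $\pi_c=1/(2i^2|P_i|)$ for $c\in P_i$.

To bound the number of leaves with certainty, run the algorithm with $\delta/2$ and restart whenever the tree exceeds twice the bound on its expected size. This conditions on an event of probability at least $1/2$. It therefore at most doubles every expected cost and the expected number of additional rules of every center. Each node takes $\mathrm{poly}(k,d)$ real-arithmetic operations.

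## 5 ANALYSIS OF THE ALGORITHM

Here we prove (1) and (2). Appendix C counts the rules and leaves.

### 5.1 Rates of Cuts

Give each internal node $u$ the *duration* $\tau_u=1/(2\sum_j\Delta_j^p)$. The *rate* of an event concerning the cut at $u$ is its probability, conditioned on the earlier choices, divided by $\tau_u$. For fixed $j$, $\sigma$, and $a\le\Delta_j$, the event of drawing $(j,\sigma)$ with $s<a$ has rate $a^p$. In particular, duels have rate $2^{-p}\|y_u-\ell_u\|^p$.

Suppose we select nodes, deciding on each one before its cut is drawn. Then the expected number of selected nodes at which an event occurs is the expected sum of $\tau_u$ times its rate. In particular, suppose that along a trunk the rate of $A$ is at least (at most) $\rho$ times the rate of $A\cup B$ until the latter occurs. Then the probability that the first cut in $A\cup B$ lies in $A$ is at least (at most) $\rho$ times the probability that such a cut exists.

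Call a cut *useful* if it is a duel or removes a center from the trunk. In coordinate $j$, some point of $S\cup\{y\}$ is at distance at least $\Delta_j/2$ from $\ell$, and every cut in its direction with $s<\Delta_j/4$ is useful. So each cut is useful with probability at least $4^{-p}/2$. A round has at most $|S|+J$ useful cuts, and its recursive calls have smaller active sets. Hence the algorithm terminates almost surely.

We prove the following estimates in Appendix B.

**Lemma 5.1.** *Let $u$ be an internal node with leader $\ell$. Let $c\in S_u$ and $b=\|c-\ell\|^p$.*

1. *The center $c$ enters the far child at rate at most $3^pb$, leaves the trunk at rate at least $2^{-p}b$, and is copied at rate $O(\eta_cb)$.*
2. *If $c'\in S_u$ and $\|c'-c\|\ge\|\ell-c\|$, the event that no child receives both $c$ and $c'$ has rate $\Omega(b)$.*
3. *Let $x\in\mathbb R^d$, $r=\|x-c\|$, and $\varepsilon_u=\max\{\eta_c,\zeta w_c/w(S_u)\}$. The event that the child on the side of $x$ does not receive $c$ has rate $O\big(\varepsilon_u^{1-z}r^z(r+\|c-\ell\|)^{p-z}\big)$.*

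It follows that every round removes a constant fraction of the weight that accompanies $c$.

**Lemma 5.2.** *Consider a round that starts with $S\ni c$. Let $U$ be the union of the active sets of those far children of its trunk that receive $c$. Then $\mathbb E[w(U)]\le(1-\gamma)w(S)$ for a constant $\gamma=\gamma(p)>0$.*

*Proof.* Fix $\ell$ and $c'\in S$ with $\|c'-c\|\ge\|\ell-c\|$. If $\ell=c$, then $U=\varnothing$. Otherwise, both $c$ and $c'$ stay on the trunk until some cut sends $c$ to the far child or leaves no child with both centers. By Lemma 5.1, the first such cut has the latter property with probability at least some constant $2\gamma$. In that case $c'\notin U$.

Now draw $c'$ independently from the same distribution as $\ell$. By symmetry, $\|c'-c\|\ge\|\ell-c\|$ with probability at least $1/2$. Hence $\Pr(c'\notin U)\ge\gamma$. □

### 5.2 Proof of the Competitive Ratios in Theorem 4.1

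The proof rests on two lemmas. The first, proved in Appendix A, says that all later promotions together worsen a default by only a constant factor.

**Lemma 5.3.** *Let $u$ be an internal node on the path of $x$. Conditioned on the path up to and including the cut at $u$,*
$$\mathbb E\|x-\mathcal T(x)\|^z\le6^z\max\{\|x-y_u\|,\|x-\ell_u\|\}^z .$$

The second says that poor defaults do not last long. Fix $x$ and $c$. Call an internal node $u$ on the path of $x$ *live* if $c\in S_u$, and put
$$\rho_u=\max\{\|c-y_u\|,\|c-\ell_u\|\}.$$
Number the rounds that $x$ enters with $c$ active by $q=1,\dots,Q$. Let $Y_q=w(S)/w_c$, where $S$ is the active set at the start of round $q$, and let $Y_q=0$ for $q>Q$.

**Lemma 5.4.** *Let $\beta_q=\varphi(Y_q)$ for a nonnegative nondecreasing function $\varphi$. Then*
$$\mathbb E\sum_{q\le Q}\beta_q\sum_{u\text{ live in round }q}\tau_u\rho_u^p=O\Big(\mathbb E\sum_{q\le Q}\beta_q\Big).$$

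We first derive the ratios from these lemmas.

*Proof of (1) and (2).* Let $r=\|x-c\|$. A *mistake* occurs at a live node if $x$ moves to a child that does not receive $c$. There is at most one mistake. If there is none, then $c$ is active at the leaf of $x$, so $\mathcal T(x)=c$.

By Lemma 5.3, a mistake at $u$ leads to expected cost at most $6^z(r+\rho_u)^z$. Mistakes at nodes with $\rho_u\le r$ therefore contribute $O(r^z)$ in total. By Lemma 5.1(3), a live node with $\rho_u>r$ contributes
$$O\big(\tau_u\varepsilon_u^{1-z}r^z\rho_u^{p-z}\cdot\rho_u^z\big)=O\big(r^z\varepsilon_u^{1-z}\tau_u\rho_u^p\big).$$
In round $q$ we have $\varepsilon_u^{1-z}\le\beta_q:=\min\{1/\eta_c,\,Y_q/\zeta\}^{z-1}$. Lemma 5.4 gives
$$\mathbb E\|x-\mathcal T(x)\|^z\le O(r^z)\Big(1+\mathbb E\sum_{q\le Q}\beta_q\Big).$$

By Lemma 5.2, $\mathbb E Y_q\le(1-\gamma)^{q-1}M_c$. Since $Y_q\ge1$ for $q\le Q$,
$$\mathbb E\sum_qY_q\le\frac{M_c}\gamma,\qquad \mathbb EQ\le\sum_{q\ge1}\min\{1,(1-\gamma)^{q-1}M_c\}=O(\log(4M_c)).$$
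For $z=1$, the sum of the $\beta_q$ equals $Q$. For $z=2$, it is at most both $Q/\eta_c$ and $\sum_qY_q/\zeta$. □

*Proof of Lemma 5.4.* Condition on the start of round $q$ and on its leader $\ell$, and let $n_q$ be its counter. Let $b=\|c-\ell\|^p$. Let $g_u$ be the duel rate at $u$. It has a fixed value $g$ before the promotion and is $0$ afterwards; in the first round $g=0$. By the triangle inequality, $\rho_u^p=O(b+g_u)$.

The center $c$ leaves the trunk at most once, and at rate at least $2^{-p}b$. So the live nodes of the round satisfy $b\,\mathbb E\sum\tau_u\le2^p$. If $g\le15\cdot3^pb$, this gives $\mathbb E\sum\tau_u\rho_u^p=O(1)$.

Suppose that $g>15\cdot3^pb$. There are at most $J$ duels, so $\mathbb E\sum\tau_ug_u\le J$. Call the round *final* if $x$ reaches the rule placed in it, or if $q=Q$. Consider the cuts on the trunk that are duels or send $c$ to the far child. By Lemma 5.1(1), with probability at least
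$$(14/15)^J\ge\tfrac{14}{15}(n_q+3)^{-1/2},$$
none of the first $J$ such cuts sends $c$ to the far child. Here we used $7\ln(15/14)<1/2$. On this event, $x$ either reaches the new rule or leaves the trunk without $c$, so the round is final. Since $J=O(\log(n_q+3))$, we get $J=O((n_q+1)\Pr(\text{final}))$.

In both cases, then,
$$\mathbb E\sum_u\tau_u\rho_u^p=O\big(1+(n_q+1)\Pr(\text{round }q\text{ is final})\big).$$
By the definition of the counter, the $n_q$ rounds preceding round $q$ are not final. Hence the blocks $\{q-n_q,\dots,q\}$ of different final rounds are disjoint. As $\beta_q$ is nonincreasing in $q$,
$$\sum_{q\text{ final}}(n_q+1)\beta_q\le\sum_{q\le Q}\beta_q.$$
Multiply the bound for round $q$ by $\beta_q$, sum over $q$, and take expectations. □

## REFERENCES

Anonymous. Priority-aware explainable clustering. Under review at ICLR, 2027.

M. Elkin, A. Filtser, and O. Neiman. Prioritized metric structures and embedding. STOC, 2015.

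S. Gallant. Perceptron-based learning algorithms. *IEEE Transactions on Neural Networks*, 1990.

B. Gamlath, X. Jia, A. Polak, and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS, 2021.

A. Gupta, M. R. Pittu, O. Svensson, and R. Yuan. The price of explainability for clustering. FOCS, 2023.

J. Kivinen, H. Mannila, and E. Ukkonen. Learning hierarchical rule sets. COLT, 1992.

K. Makarychev, I. Papanikolaou, and L. Shan. Dynamic algorithm for explainable $k$-medians clustering under $\ell_p$ norm. NeurIPS, 2025.

K. Makarychev and L. Shan. Near-optimal algorithms for explainable $k$-medians and $k$-means. ICML, 2021.

K. Makarychev and L. Shan. Explainable $k$-means: Don't be greedy, plant bigger trees! STOC, 2022.

K. Makarychev and L. Shan. Random cuts are optimal for explainable $k$-medians. NeurIPS, 2023.

M. Moshkovitz, S. Dasgupta, C. Rashtchian, and N. Frost. Explainable $k$-means and $k$-medians clustering. ICML, 2020.

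R. Rivest. Learning decision lists. *Machine Learning*, 1987.

R. Seidel and C. Aragon. Randomized search trees. *Algorithmica*, 1996.

## A BOUNDING THE COST OF LATER PROMOTIONS

We prove Lemma 5.3. Let $\Delta_j(u)$ be the width of $S_u\cup\{y_u\}$ in coordinate $j$. Along the path of $x$ these sets shrink, and the last one is $\{\mathcal T(x)\}$. Cuts at $u$ detect differences only up to these widths, so we work with the truncated cost
$$D_u(c)=\sum_j\min\{|x(j)-c(j)|,\Delta_j(u)\}^p .$$
For fixed $c$, it is nonincreasing along the path. Charge the step from $u$ to its child $v$ the *payment* $D_u(y_v)-D_v(y_v)$. Let $P(u)$ be the total payment from $u$ to the leaf of $x$.

**Claim A.1.** *For every $u$ on the path of $x$,*
$$\|x-\mathcal T(x)\|^p\le2^p\big(\|x-y_u\|^p-D_u(y_u)+P(u)\big).$$

*Proof.* Let $u=u_0,u_1,\dots$ be the rest of the path, and prepend a formal node $u_{-1}$ with infinite widths. The expression in parentheses is the total payment from $u_{-1}$.

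Fix $j$, and let $h=|x(j)-\mathcal T(x)(j)|/2$. We show that coordinate $j$ contributes at least
$$\min\{h,\Delta_j(u_{t-1})\}^p-\min\{h,\Delta_j(u_t)\}^p$$
to the payment for entering $u_t$. If $\Delta_j(u_t)>h$, this expression is zero. Otherwise $|x(j)-y_{u_t}(j)|\ge h$, because both $y_{u_t}$ and $\mathcal T(x)$ lie in $S_{u_t}\cup\{y_{u_t}\}$, and the bound follows. Summed over $t$, these expressions telescope to $h^p$. □

Define
$$\kappa(n,W)=\frac52+\frac1{n+2}-\frac1{W+2}\in[2,3]\qquad(n,W\ge0).$$

**Claim A.2.** *If $x$ reaches a call* ROUND$(u,S,y,n)$ *other than the first, then $\mathbb EP(u)\le\kappa(n,w(S))\,D_u(y)$.*

*Proof.* We use induction on $|S|$. If $S=\varnothing$, there are no payments. Otherwise fix the leader $\ell$, and let
$$W=w(S),\qquad a=D_u(y),\qquad \kappa^-=\kappa(n+1,W-1).$$
Every far child has active weight at most $W-1$, since it does not receive $\ell$.

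*Case I: $x$ enters a far child $v$ without reaching the rule of $\ell$.* The payments so far telescope to $a-D_v(y)$. By induction, the remaining ones have expectation at most $\kappa^-D_v(y)$. The total is at most $\kappa^-a$.

*Case II: $x$ reaches the rule of $\ell$.* Let $v$ be the node of the $J$-th duel, and let $b=D_v(\ell)$. The payments up to $v$ total at most $a$. Let $v'$ be the far child that $x$ later enters, or the last node of the trunk if there is none. The payments from $v$ to $v'$ total $b-D_{v'}(\ell)$, and the remaining ones have expectation at most $3D_{v'}(\ell)$. The total is at most $a+3b\le\kappa^-a+(3b-a)$.

Therefore
$$\mathbb EP(u)\le\kappa^-a+\mathbb E\big[(3b-a)^+\,\mathbf 1\{\text{Case II}\}\big]. \tag{3}$$

Call a duel a *win* if $x$ goes to the near child. A win has $\sigma(y(j)-\ell(j))>2s$ and $\sigma(x(j)-\ell(j))\le s$. So it has $s<\min\{|x(j)-y(j)|,\Delta_j\}$, and $j$ determines $\sigma$. Thus wins at a trunk node $v$ have rate at most $D_v(y)\le a$. On the other hand, $x$ leaves the trunk whenever $s<\sigma(x(j)-\ell(j))$, and this event has rate $D_v(\ell)$.

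If $a=0$, Case II has probability zero. Otherwise let $t>0$. For Case II to occur with $b\ge ta$, there must be $J$ wins before $x$ leaves the trunk, with $D_v(\ell)\ge ta$ throughout. Comparing the rates, this has probability at most $(1+t)^{-J}$. Let $N=3+\min\{n,W\}$. The last term of (3) is at most
$$3a\int_{1/3}^\infty(1+t)^{-J}dt=\frac{4a}{J-1}\Big(\frac34\Big)^J\le\frac a{N^2},$$
because $J\ge\max\{8,7\ln N\}$ and $7\ln(4/3)>2$. Finally,
$$\kappa(n,W)-\kappa^-=\frac1{(n+2)(n+3)}+\frac1{(W+1)(W+2)}\ge\frac1{N^2}.\qquad\square$$

*Proof of Lemma 5.3.* When the round of $u$ ends for $x$, the default is some $y\in\{y_u,\ell_u\}$, and $x$ is at a leaf or at a new call. From that moment, the two claims give $\mathbb E\|x-\mathcal T(x)\|^p\le3\cdot2^p\|x-y\|^p\le(6\|x-y\|)^p$. Since $z\le p$, Jensen's inequality finishes the proof. □

## B PROOF OF LEMMA 5.1

A threshold at distance $t$ from $\ell(j)$ can arise only from $s\in[t,2t]$. Given $s$, its density is at most $3/s\le3/t$. Hence thresholds in coordinate $j$ at that position have rate density at most $3\cdot2^pt^{p-1}$. Write $v_j=|c(j)-\ell(j)|$.

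**Item 1.** If $c$ enters the far child, then $\sigma(c(j)-\ell(j))\ge s/2-\zeta s\ge s/3$. This has rate at most $\sum_j(3v_j)^p$. If $\sigma(c(j)-\ell(j))>2s$, then $c$ leaves the trunk. This has rate $\sum_j(v_j/2)^p$.

If $c$ is copied, then $|\theta-c(j)|<2\eta_ct$. So $t\le2v_j$, and $\theta$ lies within $4\eta_cv_j$ of $c(j)$. By the density bound, the rate is $O(\eta_c\sum_jv_j^p)$.

**Item 2.** The coordinates with $h_j:=|c(j)-c'(j)|\ge v_j/2$ satisfy $\sum h_j^p\ge b-2^{-p}b\ge b/2$. Fix such a coordinate with $h=h_j>0$. Let $L$ be the distance from $\ell(j)$ to the farther of $c(j)$ and $c'(j)$, and let $\sigma$ point toward it. Then $h/2\le L\le\min\{3h,\Delta_j\}$.

The event $s\in(L-h/4,L-h/8)$ has rate at least $(h/8)^p$, and it implies $h/4\le s\le3h$. For such $s$, the offsets $t\in[s-h/8,s]$ lie in $[s/2,s]$. They give thresholds between $c(j)$ and $c'(j)$ at distance at least $h/8>\zeta s$ from both. These thresholds separate the two centers and copy neither.

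Step (b) excludes length at most $6\zeta h<h/16$. So such a threshold is drawn with probability at least $(h/16)/(3h/2)=1/24$. The total rate is at least $8^{-p}b/48$.

**Item 3.** Let $r_j=|x(j)-c(j)|$. The event requires $\theta$ to lie between $x(j)$ and $c(j)$, with $|\theta-c(j)|\ge\varepsilon_us\ge\varepsilon_ut$. Hence $t\le r_j/\varepsilon_u$ and $t\le r_j+v_j$. Up to a constant factor, the rate is at most
$$\sum_jr_j\Big(\frac{r_j}{\varepsilon_u}\Big)^{z-1}(r_j+v_j)^{p-z}\le\varepsilon_u^{1-z}r^z(r+\|c-\ell\|)^{p-z},$$
by Hölder's inequality and the triangle inequality. □

## C COUNTING RULES AND LEAVES

We complete the proof of Theorem 4.1. Fix $c$, and let $\lambda=\delta/(2\ln(4M_c))\le1/2$. By Lemma 5.1(1), the expected number of times $c$ is copied on one trunk is $O(\eta_c)$. Choose $K$ so that this is at most $\gamma\lambda$.

To each round that starts with $S\ni c$, assign the value $Y=w(S)/w_c$. Let $f$ be a nonnegative, nondecreasing, concave, differentiable function on $[1,\infty)$ with $Yf'(Y)\le f(Y)$. We bound the sum of $f(Y')$ over the rounds that this round calls directly and that contain $c$.

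If $\ell=c$, there are no such rounds. Otherwise there is one for each copy, with $Y'\le Y$, and one more, with $Y'\le Y_U:=w(U)/w_c$. By concavity, the last one contributes at most $f(Y)-f'(Y)(Y-Y_U)$. This expression is nonnegative also when $\ell=c$ and $Y_U=0$. By Lemma 5.2,
$$\mathbb E\sum f(Y')\le(1+\gamma\lambda)f(Y)-\gamma Yf'(Y).$$
Summing over the at most $k$ levels of recursion gives
$$\gamma\,\mathbb E\sum_{\text{rounds containing }c}\big(Yf'(Y)-\lambda f(Y)\big)\le f(M_c). \tag{4}$$

**Rules.** Every copy of $c$ eventually leads a round, and every round places exactly one label. So the number of rules of $c$ is one more than the number of times it is copied. If $\delta=0$, it is never copied.

In general, take $f(Y)=(4Y)^\lambda-1$. The condition $Yf'\le f$ holds because $4^\lambda(1-\lambda)\ge1$ for $\lambda\in[0,1/2]$. Here $Yf'-\lambda f=\lambda$, so the left side of (4) is at least the expected number of copies. The expected number of rules is therefore at most $(4M_c)^\lambda=e^{\delta/2}\le1+\delta$.

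**Leaves.** Take $f(Y)=2Y^\lambda-Y^{\lambda-1/2}$. Then $Yf'-\lambda f=\frac12Y^{\lambda-1/2}\le f/2$, so $f$ satisfies our conditions. Since $f(M_c)\le4$, inequality (4) gives $\mathbb E\sum Y^{-1/2}\le8/\gamma$. Writing $S$ for the initial set of a round,
$$\mathbb E\sum_{\text{rounds}}\sqrt{w(S)}=\sum_c\sqrt{w_c}\;\mathbb E\sum_{\text{rounds containing }c}Y^{-1/2}=O(k).$$
Every useful cut starts a round or is one of the $J=O(\sqrt{w(S)})$ duels of its own round. So there are $O(k)$ useful cuts in expectation. Each cut is useful with probability at least $4^{-p}/2$, and hence the expected number of cuts, and of leaves, is $O(k)$. □

## D LOWER BOUNDS

### D.1 Few Rules per Center

The next theorem gives the lower bounds in Theorems 1.1 and 1.3. For $\delta>1/8$ in Theorem 1.3, use item 1 with $R=2$. The instance, random centers with diagonal shifts, follows Makarychev and Shan (2021; 2022). Our analysis uses volumes, since we must handle internal labels and trees of unbounded size.

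**Theorem D.1.** *Fix an integer $R\ge1$. For all sufficiently large $m$ and all $k\ge m$, there is an instance with the following property. Consider any randomized tree with defaults, let $N$ be the expected number of rules of $c_1,\dots,c_m$, and let $\bar\alpha=\frac1m\sum_{i\le m}\alpha_i$.*

1. *If $N\le Rm$, then $\bar\alpha=\Omega_R(\log^zm)$.*
2. *If $N\le(1+\delta)m$ with $m^{-1/10}\le\delta\le1/8$, then $\bar\alpha=\Omega(\delta^{1-z}\log^zm)$.*

*Proof.* Let $d=\lceil216\ln m\rceil$, and let $\mathrm{vol}(B)$ denote the volume of $B\cap[0,1]^d$. Draw $c_1,\dots,c_m$ independently and uniformly from $[0,1]^d$. With positive probability, both of the following hold:

- (i) all pairwise $\ell_1$ distances are at least $d/4$;
- (ii) every box $B$ contains at most $m(\mathrm{vol}(B)+m^{-0.4})$ of these centers.

Indeed, by Hoeffding's inequality, a given pair violates (i) with probability at most $e^{-d/72}\le m^{-3}$. For (ii), round $B\cap[0,1]^d$ outward to the grid of step $1/m$, which adds volume at most $2d/m$. There are at most $(m+1)^{2d}$ closed grid boxes. The fraction of centers in a given one exceeds its volume by $m^{-0.4}/2$ with probability at most $\exp(-m^{0.2}/2)$.

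Fix such centers, and put the other $k-m$ centers far away. By (i), pairwise $\ell_p$ distances are at least $d^{1/p}/4$. So for $|t|\le1/10$, the point $c_i+t\mathbf 1$ is at distance $|t|d^{1/p}$ from $c_i$ and at least $d^{1/p}/7$ from every other center.

Fix a tree and $\varepsilon\in[m^{-1/8},1/10]$. Call $c\in\{c_1,\dots,c_m\}$ *$t$-stable* if the rule that fires for $c+t\mathbf1$ is labeled $c$ and its box contains both points $c+(t\pm\varepsilon)\mathbf1$.

**Lemma D.2.** *For each $t$, at most $m(m^{-\varepsilon/8}+2m^{-0.15})$ centers are $t$-stable.*

*Proof.* By translating the tree, assume $t=0$. Associate each stable center $c$ with the rule that fires for it. These rules are distinct, and the box of the rule of $c$ contains the cube $c+[-\varepsilon,\varepsilon]^d$. Let $v=m^{-1/8}$. Call a node *big* if $\mathrm{vol}(B_u)\ge v$, and *small* otherwise.

*Big rules.* The big nodes without big children have disjoint boxes. So at most $1/v$ paths from the root cover all big nodes. Suppose one path contains the rules $u$ and $u'$ of stable centers $c$ and $c'$, with $u'$ deeper. Since $u$ fires for $c$, we have $c\notin B_{u'}$. Hence the sum of the side lengths of $B_{u'}\cap[-1,2]^d$ is smaller by at least $\varepsilon$ than that of $B_u\cap[-1,2]^d$. Each path thus contains at most $4d/\varepsilon$ of these rules. The total is at most $4d/(\varepsilon v)\le m^{0.85}$.

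*Small rules.* A stable center with a small rule lies in the box
$$B_u^\circ=\{x\in[0,1]^d:\ x\pm\varepsilon\mathbf1\in B_u\}$$
for some small node $u$ with a big parent. The boxes $B_u$ of such nodes are disjoint.

A side of $B_u\cap[0,1]^d$ of length $h\in(0,1)$ has an endpoint inside $(0,1)$. The corresponding side of $B_u^\circ$ therefore has length at most $(h-\varepsilon)^+\le h^{1+\varepsilon}$, where we used $h^{1+\varepsilon}\ge h+\varepsilon h\ln h$. So $\mathrm{vol}(B_u^\circ)\le v^\varepsilon\,\mathrm{vol}(B_u)$.

If $B_u^\circ\neq\varnothing$, every side of $B_u\cap[0,1]^d$ has length at least $\varepsilon$. As $B_u$ differs from its parent's box in only one side, $\mathrm{vol}(B_u)\ge\varepsilon v$. Hence there are at most $1/(\varepsilon v)\le m^{1/4}$ such nodes. By (ii), their boxes $B_u^\circ$ contain at most $m(v^\varepsilon+m^{-0.15})$ centers. □

*Item 1.* Take $\varepsilon=8\ln(40R)/\ln m$ and the test points $c_i+j\varepsilon\mathbf1$ for $0\le j\le4R$. Suppose $c_i$ has at most $2R$ rules and receives all its test points. Then one rule fires for three of them, so $c_i$ is $j\varepsilon$-stable for some $0<j<4R$. By Lemma D.2, at most $m/4$ centers are stable for such a $j$.

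In expectation, at most $m/2$ centers have more than $2R$ rules. So at least $m/4$ centers in expectation lose a test point. Summing the guarantees over all test points and dividing by $d^{z/p}$ gives
$$(4R+1)(4R\varepsilon)^z\,m\bar\alpha\ge7^{-z}m/4 .$$

*Item 2.* We may assume $\bar\alpha<\infty$. Then $\mathcal T(c_i)=c_i$ almost surely for $i\le m$, so each of these centers has a rule. Hence at most $\delta m$ of them in expectation have more than one.

Take $\varepsilon=32\delta/\ln m$. By Lemma D.2, at most $(e^{-4\delta}+2m^{-0.15})m\le(1-2\delta)m$ centers are $0$-stable. A center $c_i$ with one rule that receives both points $c_i\pm\varepsilon\mathbf1$ is $0$-stable. So at least $\delta m$ centers in expectation lose one of these points, and $2\varepsilon^zm\bar\alpha\ge7^{-z}\delta m$. □

### D.2 One Rule per Center for $k$-Means

We combine the permutation instance of Gamlath et al. (2021) with intervals whose lengths depend on priority, as in Elkin et al. (2015). We use two layers of intervals, because a default can protect one center from a cut.

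**Theorem D.3.** *Let $\alpha_1,\dots,\alpha_k\ge1$ and $G=\sum_i1/\alpha_i>450$. There is a $k$-means instance on which no randomized tree with defaults that has one rule per center achieves ratio $\alpha_i$ for every $c_i$.*

*Proof.* Split $[k]$ into two groups, in each of which the values $1/\alpha_i$ sum to at least $G/3$. This is possible because every value is at most $1$. Within each group, rescale these values to lengths $g_i$ that sum to $1$. Then $g_i\le3/(\alpha_iG)$.

There is one coordinate for each ordering of $[k]$, so $d=k!$. In this coordinate, each group tiles $[0,1]$ with closed intervals of lengths $g_i$ in the given order. The coordinate of $c_i$ is the midpoint of its interval.

Generate a uniformly random coordinate $j$ by sorting independent uniform keys $U_1,\dots,U_k\in[0,1]$. Fix $i\ne i'$. Given $U_i$ and $U_{i'}$, the mean of $c_i(j)$ is within $g_i/2+g_{i'}\le9/(2G)$ of $U_i$, and similarly for $i'$. By Jensen's inequality,
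$$\mathbb E|c_i(j)-c_{i'}(j)|\ge\mathbb E|U_i-U_{i'}|-9/G\ge1/4.$$
Hence $\|c_i-c_{i'}\|_2\ge\sqrt d/4$.

The test points of $c_i$ are $c_i$ and $c_i\pm g_ie_j$ for $j\in[d]$. Each is closest to $c_i$ and is at distance at least $\sqrt d/5$ from every other center. We claim that every tree with one rule per center misassigns a test point.

Suppose not, and let $u$ be the deepest node whose box contains all centers. It is internal, and its cut $(j,\theta)$ separates two centers, so $\theta\in[0,1]$. Thus $\theta$ lies in the intervals of two centers $c_i$ and $c_{i'}$, one from each group. The rule of $c_i$ is on the path of $c_i$. Its box contains both points $c_i\pm g_ie_j$, which the cut separates. So this rule is $u$ or an ancestor of $u$, and the same holds for $c_{i'}$. Both boxes then contain all centers, and the higher rule does not fire for its own center. This is a contradiction.

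The test points therefore always cost at least $d/25$ in total. Ratios $\alpha_i$ would bound their expected cost by $2d\sum_i\alpha_ig_i^2\le18d/G<d/25$. □

### D.3 Trees Without Defaults

Finally, we show that Theorem 1.1 needs default labels. We apply the leaf-counting argument of Anonymous (2027, Lemma D.3) to many small hitting-set instances of the kind used by Gupta et al. (2023).

**Proposition D.4.** *For all $k$ and $\alpha\ge1$, there is a $k$-medians instance in $\ell_1$ with the following property. Every randomized ordinary tree with finite ratios and $\alpha_1\le\alpha$ has, in expectation, at least $1+\lfloor(k-1)/2^{3\alpha+2}\rfloor$ leaves labeled $c_1$.*

*Proof.* Let $h=\lceil3\alpha\rceil+1$, $n=2^h-1$, and $g=\lfloor(k-1)/n\rfloor$. We may assume $g\ge1$. Take $g$ blocks of coordinates, each indexed by the nonzero vectors of $\mathbb F_2^h$, and let $c_1=0$. For each block and each nonzero $a\in\mathbb F_2^h$, add a center that equals $\langle a,v\rangle\in\{0,1\}$ at coordinate $v$ of that block and $0$ elsewhere. Put any remaining centers far away.

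Since the ratios are finite, the leaf of $c_1$ is almost surely labeled $c_1$ and contains no other center. Let $I$ be the set of coordinates tested on its path with a threshold in $[0,1)$. In each block, $I$ must span $\mathbb F_2^h$. Otherwise some nonzero $a$ is orthogonal to all of it, and the corresponding center follows the same path. So $|I|\ge gh$. The unit vectors $e_j$ with $j\in I$ leave this path at distinct nodes, and hence reach distinct other leaves.

Each of the $gn$ unit vectors is at distance $1$ from $c_1$ and at least $2^{h-1}-1\ge n/3$ from every other center. So at most $3\alpha g$ of them are misassigned in expectation. At least $gh-3\alpha g\ge g$ further leaves are therefore labeled $c_1$ in expectation. □
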